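\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\lit}{d_{\mathrm{LD}}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\dist}{\operatorname{dist}}

\title{Tight Tradeoffs between Mistakes and Oracle Calls for\\ Deterministic and Randomized Transductive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

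\begin{abstract}
We consider transductive online learning of an unknown class of VC dimension $d$ that is available only through an Empirical Risk Minimization (ERM) oracle or a weak consistency oracle. Attias, Hanneke and Ramaswami showed that $O(T^{d+1})$ calls suffice on $T$ instances, and asked whether randomization provably helps. For every fixed $d$, we determine the tradeoff between mistakes and oracle calls up to polylogarithmic factors, for both oracles, with and without randomization.

For a deterministic learner to make at most $M$ mistakes, $\tilde\Theta(T^d/M^{d-1})$ calls to either oracle are necessary and sufficient. For a randomized learner, the answer is $\tilde\Theta(T/M)$ ERM calls or $\Theta(T)$ weak consistency calls. Thus the advantage of randomization exceeds every fixed polynomial in $T$. Polylogarithmically many mistakes cost a randomized learner $1+o(1)$ yes/no queries per round on average, and cost a deterministic learner about $T^d$ queries in total.

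We then show that stronger optimization oracles cannot replace randomness. Even if the oracle minimizes an arbitrary objective over the class, a deterministic learner needs $T^{d-o(1)}$ calls to make $T^{o(1)}$ mistakes, and $\Omega(T^{d/2-2})$ calls to achieve regret $O(\sqrt T)$. Finally, deterministic learners need $T^{\Omega(\lit)}$ calls to avoid a mistake bound exponential in the Littlestone dimension $\lit$.
\end{abstract}

\section{Introduction}

In online learning, a learner predicts the labels of a sequence of instances and sees each true label right after predicting it \cite{Lit88}. In the transductive version, all $T$ instances are announced before the first prediction \cite{BKM97,KK05,HMS23}. When the labels come from a known class of VC dimension $d$, there is a simple solution. The class induces at most $(T+1)^d$ labelings, and a majority vote over the surviving labelings makes $O(d\log T)$ mistakes.

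This solution requires a list of the labelings. Oracle-efficient learning aims to replace the list by a small number of calls to an offline solver \cite{KK05,CBS13,AAD23,KS24}. Attias, Hanneke and Ramaswami \cite{AHR25} formalized the resulting tradeoff by hiding the class from the learner. Given a labeled sample, an ERM oracle returns a consistent concept if there is one, and a weak consistency oracle \cite{DG24} only says whether there is one. Their general algorithm is deterministic and lists all labelings with $O(T^{d+1})$ calls. Their lower bounds are linear in $T$. They found better randomized algorithms for thresholds and unions of intervals, and asked whether randomization provably helps.

Two later papers made progress. Li \cite{Li26} proved a separation for thresholds on an unknown order: $O(\log T)$ mistakes cost $\Theta(T)$ ERM calls deterministically and $\Theta(\log T)$ calls with randomization. In that example both learners are efficient, and the separation disappears for the weak consistency oracle. Wu \cite{Wu26} proved strong mistake lower bounds against all learners with polynomially many calls, using classes whose dimension grows with $T$. For general classes of fixed dimension, the gap between $T$ and $T^{d+1}$ remained. We address the following questions:
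\begin{itemize}
\item \emph{How many oracle calls are needed to learn a class of VC dimension $d$ with $M$ mistakes? Must the exponent of $T$ grow with $d$?}
\item \emph{How does the answer depend on whether the learner is randomized?}
\end{itemize}
The standard oracle-efficient algorithms for the agnostic setting use stronger oracles, which minimize a possibly weighted empirical error. They feed these oracles random labels or random perturbations \cite{KK05,CBS13,SKS16}. This raises a third question:
\begin{itemize}
\item \emph{Can a sufficiently strong optimization oracle take the place of randomness?}
\end{itemize}
Appendix~\ref{app:related} discusses further related work and the sources of the ideas we use.

\subsection{Our Contribution}

Table~\ref{tab:results} summarizes the results. The notation $O_d$ and $\Omega_d$ hides factors depending only on $d$. A tilde also hides powers of $\log T$, whose exponents may depend on $d$.

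\paragraph{Results for Deterministic Learners (Section~\ref{sec:det}).}
\begin{itemize}
\item A deterministic learner with $M\le T/4$ mistakes needs at least $\frac T2(\frac{T}{2M})^{d-1}$ calls to either oracle. To our knowledge, this is the first superlinear lower bound for a fixed VC dimension.
\item We give algorithms that match this bound up to logarithmic factors. In particular, $d\log_2(T+1)$ mistakes can be achieved with $O_d(T^d)$ ERM calls or $O_d(T^d\log^2T)$ weak consistency calls.
\end{itemize}

\paragraph{Results for Randomized Learners (Section~\ref{sec:rand}).}
\begin{itemize}
\item A randomized learner can achieve $M$ mistakes with $\tilde O(T/M)$ ERM calls, or with $T+\tilde O(T/M)$ weak consistency calls. The exponent of $T$ does not depend on $d$.
\item The first bound is optimal up to logarithmic factors. The second is optimal up to a factor $1+o(1)$ when $(\log T)^{2d+1}\ll M\ll T$.
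\end{itemize}
These results also give an exponential separation in mistakes. With a budget of $T^k$ calls, where $1<k<d$, the best deterministic mistake bound is $\tilde\Theta(T^{(d-k)/(d-1)})$. A randomized learner with the same budget makes at most $(2+\ln T)^d$ mistakes for large $T$.

\paragraph{Results for General Optimization Oracles (Section~\ref{sec:general}).}
\begin{itemize}
\item The deterministic barrier persists for an oracle that minimizes any objective over the class, including weighted and regularized ERM. In particular, the $O(\sqrt{dT})$-regret algorithm of \cite{CBS13} has no deterministic counterpart with $T^{o(d)}$ calls.
\item With $o(T^k)$ such calls, a deterministic learner makes $2^{\lit}/O(\lit)^k$ mistakes on classes of Littlestone dimension $\lit$. An exponential lower bound was known for fewer than $T/2$ ERM calls \cite[Theorem 4.4]{AHR25}.
\end{itemize}

\begin{table}[ht]
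\centering\small
\begin{tabular}{lllll}
\toprule
\multicolumn{5}{c}{\textsc{Transductive Online Learning: Oracle Calls Needed for $M$ Mistakes}}\\
\midrule
Algorithm & Oracle Type & Previous Bounds & This Paper & Theorems\\
\midrule
Deterministic & Weak Consistency & $\Omega(T)$, $O(T^{d+1})$ & $\tilde\Theta(T^d/M^{d-1})$ & \ref{thm:detlb}, \ref{thm:detub}\\
Deterministic & ERM & $\Omega(T)$, $O(T^{d+1})$ & $\tilde\Theta(T^d/M^{d-1})$ & \ref{thm:detlb}, \ref{thm:detub}\\
Deterministic & General Optimization & $O(T^{d+1})$ & $T^{d-o(1)}$ for $M=T^{o(1)}$ & \ref{thm:general}, \ref{thm:detub}\\
\midrule
Randomized & Weak Consistency & $\Omega(T)$, $O(T^{d+1})$ & $\Theta_d(T)$ & \ref{thm:randub}, \ref{thm:randlb}\\
Randomized & ERM & $O(T^{d+1})$ & $\tilde\Theta(T/M)$ & \ref{thm:randub}, \ref{thm:randlb}\\
\bottomrule
\end{tabular}
\caption{Bounds for the family of all classes of VC dimension at most $d$. Here $d\ge1$ is fixed, $T$ is large, and $(\log T)^{2d+1}\le M\le T/6$. The previous bounds are from \cite{AHR25,Li26} and are listed for polylogarithmic $M$. In that regime, \cite{Li26} also gives an $\Omega(\log T)$ lower bound for the last row.}
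\label{tab:results}
\end{table}

\section{The Learning Model: Transductive Online Learning with Oracle Access}\label{sec:model}

We use the model of \cite{AHR25}. Before the game, an adversary fixes a class $\C$ of VC dimension at most $d$, instances $x_1,\dots,x_T$, and a target concept in $\C$ with labels $y_1,\dots,y_T$. The learner is given $d\ge1$ and the instances, but not $\C$. For each $t\in[T]$:
\begin{enumerate}
\item The learner makes oracle calls, chooses $\pi_t\in[0,1]$, and predicts $1$ with probability $\pi_t$.
\item The label $y_t$ is revealed.
\end{enumerate}
A learner has \emph{mistake bound} $M$ and \emph{uses $Q$ calls} if, for every class and target, its expected number of mistakes is at most $M$ and its expected number of calls is at most $Q$.

A learner is \emph{deterministic} if its calls and the numbers $\pi_t$ are functions of the labels and oracle answers seen so far. Allowing fractional $\pi_t$ makes our lower bounds stronger. Our deterministic algorithms use only $\pi_t\in\bits$.

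Our algorithms query and evaluate concepts only on $x_1,\dots,x_T$, and our lower bounds use the domain $[T]$. We therefore identify $x_t$ with $t$ and regard $\C$ as a subset of $\bits^T$ containing $y$. A \emph{sample} is a set $S\subseteq[T]\times\bits$. It is \emph{realizable} if some $c\in\C$ is consistent with it, meaning that $c_s=b$ for all $(s,b)\in S$.

\begin{definition}[Weak Consistency and ERM Oracles]
On a sample $S$, the \emph{weak consistency oracle} reports whether $S$ is realizable. The \emph{ERM oracle} does the same, and also returns a consistent concept when one exists.
\end{definition}

The rule by which ERM selects a concept can affect the oracle complexity \cite{Li26}. Our upper bounds hold for every rule. Our lower bounds hold for a rule that is fixed and known in advance: return the lexicographically smallest consistent concept.

\begin{definition}[General Optimization Oracle]
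Given a total order on $\bits^T$, the \emph{general optimization oracle} returns the first element of $\C$ in that order.
\end{definition}

One call to this oracle minimizes an arbitrary real function over $\C$, with lexicographic tie-breaking. It therefore simulates the two oracles above, as well as agnostic, weighted and regularized ERM.

Throughout, $T\ge2$, $\log$ denotes $\log_2$, and $\binom{n}{\le k}=\sum_{j\le k}\binom nj$.

\section{Deterministic Learners}\label{sec:det}

We begin with the lower bound. The full proofs for this section are in Appendix~\ref{app:det}.

\begin{theorem}[Lower Bound for Deterministic Algorithms]\label{thm:detlb}
Let $0<M\le T/4$. If a deterministic learner has mistake bound $M$ and uses $Q$ calls to the ERM or weak consistency oracle, then
\[
Q\ \ge\ \frac T2\Big(\frac{T}{2M}\Big)^{d-1}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Every concept follows the target for a while and then has at most $d-1$ further ones. Any such class has VC dimension at most $d$. When a query asks for $d$ ones in the future, the adversary promises that no later concept will have ones at all of those $d$ positions. It draws each label to be $1$ with probability $p=2M/T$, unless a promise forces a $0$. A promise forces a label with probability at most $p^{d-1}$. So the learner needs about $Tp^{1-d}$ calls to make half of the labels predictable.
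\end{proof}

The next theorem matches this bound up to logarithmic factors.

\begin{theorem}[Upper Bounds for Deterministic Algorithms]\label{thm:detub}
Let $d\log(T+1)\le M\le T$. Mistake bound $M$ is achieved by:
\begin{enumerate}
\item a deterministic learner that uses $O_d\big(T(T\log T/M)^{d-1}\big)$ ERM calls;
\item a deterministic learner that uses $O_d\big(T(T\log T/M)^{d-1}\log^2T\big)$ weak consistency calls.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
As in \cite{AHHM22}, predict the label that keeps more sets shattered. Recomputing these sets in every round would cost $T^{d+1}$ calls. We store every returned concept and examine a set of size $d$ only when the stored concepts do not settle its status. Each such examination either finds a new concept or eliminates the set permanently, so there are $O(T^d)$ of them. With the weak consistency oracle, finding a new concept costs about as much as its distance from the stored ones. Haussler's packing bound controls the sum of these distances. Splitting the sequence into blocks gives the full tradeoff.
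\end{proof}

\section{Randomized Learners}\label{sec:rand}

A randomized learner can work with one shattered set at a time. The full proofs for this section are in Appendix~\ref{app:rand}. Put
\[
\Lambda=(2+\ln T)^d,\qquad M_0=2(d+2)\Lambda\ln(T+1).
\]

\begin{theorem}[Upper Bounds for Randomized Algorithms]\label{thm:randub}
There are randomized learners with the following guarantees.
\begin{enumerate}
\item Mistake bound $\Lambda$, using $O(2^d\Lambda T)$ ERM or weak consistency calls.
\item Any mistake bound $M\in[M_0,T]$, using $O_d\big(\frac TM(\log T)^{2d+1}\big)$ ERM calls.
\item Any mistake bound $M\in[M_0,T]$, using $T+O_d\big(\frac TM(\log T)^{2d+1}\big)$ weak consistency calls.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Let $A$ be an inclusion-maximal set shattered by the concepts consistent with the past. At the next point, at most one label keeps $A$ shattered. Predict that label if it exists, so that every mistake destroys $A$. Keep $A$ on a stack, and repair it by popping elements and pushing uniformly random replacements. The target fixes in advance when each set stops being shattered. A random replacement therefore outlives about half of the alternatives, and each of the at most $d$ stack levels multiplies the number of repairs by $O(\log T)$. To save calls, run this procedure on $\tilde O(T/M)$ random instances and use ERM to extend its predictions to the others.
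\end{proof}

\begin{theorem}[Lower Bounds for Randomized Algorithms]\label{thm:randlb}
Let $1\le M\le T/6$, and suppose that a learner has mistake bound $M$ and uses $Q$ calls.
\begin{enumerate}
\item With the ERM oracle, $Q\ge T/(12M)$.
\item With the weak consistency oracle, $Q\ge T(1-h_2(M/T))$, where $h_2$ is the binary entropy function.
\end{enumerate}
\end{theorem}

Both bounds hold already for $d=1$. The second sharpens the constant in \cite[Theorem 4.3]{AHR25}, which is also proved by an entropy argument.

\section{General Optimization Oracles}\label{sec:general}

The classes behind Theorem~\ref{thm:detlb} can be attacked with agnostic ERM, since the concept with the most ones nearly equals the target. We now give different constructions that withstand every objective. The full proofs for this section are in Appendix~\ref{app:general}.

\begin{theorem}[Lower Bound for Deterministic Algorithms with the General Optimization Oracle]\label{thm:general}
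Let $1\le M\le T/18$. If a deterministic learner has mistake bound $M$ and uses $Q$ calls to the general optimization oracle, then
\[
Q\ \ge\ \max\left\{\frac18\Big(\frac{T}{162M^2}\Big)^{d},\ \ \frac{1}{768\,T^2}\Big(\frac{T}{9M}\Big)^{d}\right\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The target is a sparse random vector, and the class consists of the target and the returned concepts. For the first bound, the adversary admits a new concept only if it is sparse and shares fewer than $d$ ones with the tail of each earlier answer. For the second, it scans the learner's order and admits each new candidate with probability proportional to the chance that this candidate is the target. In both cases one call is unlikely to rule out the target, and the admitted concepts overlap too little to shatter $d+1$ points.
\end{proof}

For $M=T^{o(1)}$, the first bound is $T^{d-o(1)}$ and matches Theorem~\ref{thm:detub}. In this regime, arbitrary optimization gives a deterministic learner essentially no advantage over weak consistency. For larger $M$, the second bound is within a factor $\tilde O(T^3)$ of Theorem~\ref{thm:detub}, whatever the value of $d$.

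On realizable sequences, regret equals the number of mistakes. Hence regret $O_d(\sqrt T)$ costs a deterministic learner $\Omega_d(T^{d/2-2})$ calls. Random playout achieves this regret with $O(T)$ agnostic ERM calls \cite{CBS13}.

The classes in the first construction also have small Littlestone dimension.

\begin{theorem}[Lower Bound for Littlestone Classes]\label{thm:lit}
Fix positive integers $k$ and $\lit$ such that $m:=2^{\lit-1}/\binom{\lit+1}{\le k}\ge8$. Consider the classes with VC dimension at most $k$ and Littlestone dimension at most $\lit$. On these classes, every deterministic learner that uses $o(T^k)$ calls to the general optimization oracle has mistake bound at least $m/8$ for all large $T$.
\end{theorem}

Here $m/8\ge2^{\lit-4}/(\lit+2)^k$, and $m$ is still $2^{\Omega(\lit)}$ for $k=\lfloor\lit/4\rfloor$. A mistake bound of $2^{O(\lit)}$ is achievable without seeing the instances in advance \cite{AAD23,KS24}. So a deterministic learner needs $T^{\Omega(\lit)}$ calls before advance knowledge of the instances removes the exponential.

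\subsection{Few Random Bits and Small Families}

The deterministic lower bounds extend to learners with limited randomness.

\begin{corollary}[Random Bits]\label{cor:bits}
Suppose that a learner's calls and the numbers $\pi_t$ depend on $r$ fair random bits and are otherwise deterministic. Then Theorems~\ref{thm:detlb} and~\ref{thm:general} hold with $2^rQ$ in place of $Q$. In particular, for fixed $k<d$, achieving $T^{o(1)}$ mistakes with $T^k$ calls requires $r\ge(d-k-o(1))\log T$.
\end{corollary}

\begin{proof}
Run the learner on all $2^r$ seeds and average the numbers $\pi_t$. This gives a deterministic learner with the same expected number of mistakes and at most $2^rQ$ calls.
\end{proof}

In the other direction, a large separation requires a very large family of possible classes.

\begin{proposition}[Derandomization for Small Families]\label{prop:small}
Let $\F$ be a known family of classes on $[T]$, each of VC dimension at most $d$. There is a deterministic learner for $\F$ with mistake bound $O_d(\log^dT)$ that uses $\tilde O(T\log(2|\F|))$ weak consistency calls.
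\end{proposition}

The families of thresholds, $k$-intervals and Hamming balls studied in \cite{AHR25} all have $\log|\F|=O(T\log T)$. For fixed dimension they can be learned deterministically with $\tilde O(T^2)$ calls, so they could not have exhibited an exponent that grows with $d$.

\section{Discussion}

For every fixed VC dimension, we determined the tradeoff between mistakes and calls to the ERM and weak consistency oracles, up to polylogarithmic factors. The exponent of $T$ must grow with the dimension for deterministic learners, and need not grow for randomized ones. Our logarithmic factors depend on $d$, so we do not address the other question of \cite{AHR25}, which asks for $O(d\log T)$ mistakes with $T^{O(1)}2^{O(d)}$ calls. Our results suggest two further problems:
\begin{itemize}
\item \emph{What is the exact deterministic tradeoff for weighted ERM when $M$ is a fixed power of $T$?} Our bounds leave a factor of at most $\tilde O(T^3)$.
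\item \emph{How many calls does a randomized learner need if, for each class and target, it must output one canonical sequence of predictions with high probability?}
\end{itemize}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Oracle-Efficient Online Learning.}
Hazan and Koren \cite{HK16} proved runtime lower bounds for prediction with expert advice given an optimization oracle. Tradeoffs between regret and calls in the agnostic, non-transductive model are studied in \cite{AHR26}. Wu \cite{Wu26} shows that polynomially many weighted ERM calls leave $\Omega(\sqrt{T\log|\C|})$ mistakes when $|\C|=2^{\lfloor T^\beta\rfloor}$, and superpolylogarithmically many when $\log|\C|=\Theta(\log^2T)$. Those bounds apply to randomized learners as well, so they do not separate the two kinds of learners. Wu hides the target behind a set of random comparison concepts. The concepts admitted by our second adversary in Appendix~\ref{app:general} play a similar role.

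\paragraph{Deterministic Oracle Lower Bounds.}
Our adversaries build the class while answering queries, as do those of \cite[Theorem 4.4]{AHR25} and \cite{Li26}. There each query is charged to one point. In Theorem~\ref{thm:detlb} it is charged to a set of $d$ points, and the calculation is an online form of Spencer's bound for independent sets in hypergraphs \cite{Spe72}. The overall picture resembles volume estimation in the oracle model, which is hard deterministically \cite{Ele86,BF87} and tractable with randomness \cite{DFK91}. Proposition~\ref{prop:small} uses Adleman's derandomization argument \cite{Adl78}.

\paragraph{Prediction with Shattered Sets.}
Alon et al.\ \cite{AHHM22} use the number of shattered sets as a potential for prediction. The contribution of Theorem~\ref{thm:detub} is an implementation with few calls. Hanneke \cite{Han12} infers labels in active learning by asking which label keeps a set shattered. We apply this rule to a single maximal set that is maintained over time. The harmonic bound for a random choice against an oblivious deletion order is standard in online algorithms; see, for example, \cite{BLS92}.

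\section{Preliminaries}\label{app:prelim}

We identify a vector in $\bits^n$ with its set of ones, so $|c|$ is its number of ones. We write $\dist$ for Hamming distance.

A class $V\subseteq\bits^n$ \emph{shatters} $A\subseteq[n]$ if its restrictions to $A$ give all $2^{|A|}$ patterns. In particular, $V$ shatters $\emptyset$ exactly when $V\neq\emptyset$. Let $\sh(V)$ be the family of shattered sets. The \emph{VC dimension} is the largest size of a shattered set. The \emph{Littlestone dimension} is the largest depth of a complete binary tree, with instances at the internal nodes and labels $0,1$ on the two edges leaving each node, such that every root-to-leaf path is realizable.

We use three known results.

\begin{lemma}[Sauer's Lemma \cite{Sau72}]\label{lem:sauer}
If $V\subseteq\bits^n$ has VC dimension at most $d$, then $|V|\le\binom n{\le d}\le(n+1)^d$.
\end{lemma}

\begin{lemma}[Packing Bound \cite{Hau95}]\label{lem:pack}
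Let $r\in[n]$. If $V\subseteq\bits^n$ has VC dimension at most $d$ and its elements have pairwise distance at least $r$, then $|V|\le e(d+1)(2en/r)^d$.
\end{lemma}

\begin{lemma}[Weighted Majority \cite{LW94}]\label{lem:wm}
There is a deterministic algorithm that combines the binary predictions of $N$ experts and makes at most $3(\ell+\log N)$ mistakes whenever some expert makes at most $\ell$ mistakes.
\end{lemma}

\paragraph{Convention for Deterministic Lower Bounds.}
We run the learner against an adversary that produces answers and labels as the game proceeds. A run is \emph{valid} if some class in the family under consideration contains $y$ and makes all answers correct. By determinism, a valid run is exactly the learner's run on that fixed class and target. So it satisfies $\sum_t|\pi_t-y_t|\le M$.

If the history ever becomes inconsistent with every class and target, we let the learner stop calling the oracle and predict $0$. With this convention it makes at most $Q$ calls in every run, valid or not.

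\section{Deterministic Learners: Lower and Upper Bounds}\label{app:det}

\subsection{A Lower Bound with the ERM Oracle}

\begin{proof}[Proof of Theorem~\ref{thm:detlb}]
It suffices to treat the ERM oracle. Let $p=2M/T\le1/2$, and let $\xi_1,\dots,\xi_T$ be independent Bernoulli$(p)$ bits.

\paragraph{The adversary.}
The adversary keeps a set $H$ of concepts and a family of \emph{forbidden} $d$-element subsets of $[T]$. Both start empty. A set is \emph{free} if it contains no currently forbidden set. In round $t$, write $Y=\{s<t:y_s=1\}$. On a query $S$, put $P=\{s\ge t:(s,1)\in S\}$ and proceed as follows.
\begin{enumerate}
\item If $|P|\ge d$, forbid the set of the $d$ smallest elements of $P$.
\item If $Y\cup P$ is now free, add it to $H$. This can happen only when $|P|\le d-1$.
\item Return the lexicographically smallest element of $H$ consistent with $S$, or ``not realizable'' if there is none.
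\end{enumerate}
After the learner chooses $\pi_t$, call round $t$ \emph{blocked} if $Y\cup\{t\}$ is not free. Set $y_t=0$ in a blocked round and $y_t=\xi_t$ otherwise.

A set forbidden in round $t$ lies in $[t,T]$. Together with the rule for labels, this keeps $Y$ free at all times. Hence $y$ is free at the end. Let $\C=H\cup\{y\}$, with the final $H$.

\paragraph{The VC dimension is at most $d$.}
Each $c\in\C$ has an index $\tau\in[T+1]$ such that $c$ agrees with $y$ before $\tau$ and has at most $d-1$ ones from $\tau$ on. Suppose that $s_0<s_1<\dots<s_d$ are shattered. Take $c$ with $c_{s_0}\ne y_{s_0}$ and $c_{s_1}=\dots=c_{s_d}=1$. Then $\tau\le s_0$, and $c$ has $d$ ones after $\tau$, a contradiction.

\paragraph{All answers are correct for $\C$.}
Consider a query $S$ in round $t$. Let $c\in\C$ be consistent with $S$, and suppose that $c$ was not in $H$ when the answer was given. Then $c$ was added later or equals $y$. In both cases $c$ agrees with $y$ before $t$, and it contains no set forbidden up to and including this query.

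Since $Y\cup P\subseteq c$, the set $Y\cup P$ was free in step~2 and so belonged to $H$ in step~3. It agrees with $c$ before $t$, is $1$ on $P$, and is $0$ wherever $c$ is $0$. Thus it is consistent with $S$ and lexicographically no larger than $c$. So adding $c$ to the class does not change the answer. Every run is therefore valid.

\paragraph{Counting mistakes.}
If round $t$ is blocked, then some forbidden set has largest element $t$ and has $\xi_s=1$ at its other $d-1$ elements. When a set is forbidden, none of its bits $\xi_s$ has been used yet. It therefore blocks a round with conditional probability at most $p^{d-1}$, and it can block at most one round. The expected number of blocked rounds is at most $Qp^{d-1}$.

In an unblocked round, the conditional expectation of $|\pi_t-y_t|$ is $p(1-\pi_t)+(1-p)\pi_t\ge p$. Hence
\[
\frac{pT}{2}=M\ \ge\ \E\sum_t|\pi_t-y_t|\ \ge\ p\,(T-Qp^{d-1}).
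\]
Rearranging gives $Q\ge\frac T2p^{1-d}$.
\end{proof}

\subsection{An Upper Bound with the ERM Oracle}

\begin{lemma}[Learning One Block with ERM Calls]\label{lem:block}
On $n$ instances, there is a deterministic learner that makes at most $d\log(n+1)$ mistakes and at most $7\cdot2^d(n+1)^d$ ERM calls.
\end{lemma}

\begin{proof}
Let $V_t$ be the set of concepts that agree with $y$ before $t$, and let $V_t^b=\{c\in V_t:c_t=b\}$. The learner predicts a label $b$ that maximizes $|\sh(V_t^b)|$.

A set shattered by $V_t^0$ or $V_t^1$ omits $t$ and is shattered by $V_t$. If both classes shatter $A$, then $V_t$ also shatters $A\cup\{t\}$. Therefore
\[
|\sh(V_t^0)|+|\sh(V_t^1)|\le|\sh(V_t)|.
\]
Each mistake at least halves $|\sh(V_t)|$. This number starts at no more than $(n+1)^d$, never increases, and stays positive. The mistake bound follows.

\paragraph{Implementation.}
The learner stores the set $H$ of all concepts returned so far. To \emph{test} a sample, it first looks for a consistent concept in $H$. If there is none, it calls the oracle and adds any returned concept to $H$. Every returned concept is thus new.

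The learner first computes $\sh(V_1)$ by testing every pattern on every set of size at most $d$. This takes at most $2^d(n+1)^d$ calls. In round $t$ it knows $\sh(V_t)$. It computes both families $\sh(V_t^b)$ by treating each $A\in\sh(V_t)$ as follows.
\begin{itemize}
\item Suppose that $|A|=d$ and that $H\cap V_t^b$ shatters $A$ for some $b$. Then $A\in\sh(V_t^b)$. Also $A\notin\sh(V_t^{1-b})$, since otherwise $d+1$ points would be shattered. No call is needed.
\item Otherwise, \emph{examine} $A$. For each label $b$ and each pattern on $A$, test the sample consisting of the past labels, the pair $(t,b)$ and that pattern. This takes at most $2^{d+1}$ calls.
\end{itemize}

\paragraph{Counting examinations.}
There are at most $n(n+1)^{d-1}$ examinations with $|A|<d$. By Lemma~\ref{lem:sauer}, there are at most $(n+1)^d$ examinations during which $H$ grows.

In every remaining examination, $|A|=d$ and each realizable test was already realized in $H$. Neither $H\cap V_t^0$ nor $H\cap V_t^1$ shatters $A$, so neither $V_t^0$ nor $V_t^1$ does. Then $A\notin\sh(V_{t+1})$, and $A$ is never examined again. There are at most $(n+1)^d$ examinations of this kind.

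The total number of calls is at most $(2^d+3\cdot2^{d+1})(n+1)^d$.
\end{proof}

\subsection{An Upper Bound with the Weak Consistency Oracle}

Recovering a concept one coordinate at a time costs $n$ weak consistency calls. The next lemma does better when the concept is close to a known one.

\begin{lemma}[Finding a Concept with Weak Consistency Calls]\label{lem:complete}
Given a realizable sample $S$ and a nonempty set $H\subseteq\bits^n$, one can deterministically find some $c\in\C$ consistent with $S$ using at most
\[
\lceil\log(n+1)\rceil\,\big(1+3\dist(c,H)+3\log|H|\big)
\]
weak consistency calls.
\end{lemma}

\begin{proof}
Use the vectors of $H$ as experts in Lemma~\ref{lem:wm}. This gives a fixed rule that predicts the next bit of any prefix. Maintain a prefix $u$ such that $S$ together with $u$ is realizable, starting from the empty prefix.

In each iteration, extend $u$ to $g\in\bits^n$ by repeatedly appending the predicted bit. By binary search, find the largest $j\le n$ such that $S$ together with $(g_1,\dots,g_j)$ is realizable. This $j$ is at least the length of $u$, and the search takes at most $\lceil\log(n+1)\rceil$ calls. If $j=n$, output $g$. Otherwise set $u=(g_1,\dots,g_j,1-g_{j+1})$. The choice of $j$ ensures that $S$ together with the new $u$ is realizable.

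The output $c$ extends every prefix $u$. Each iteration except the last exhibits a new position where the rule mispredicts $c$. By Lemma~\ref{lem:wm}, there are at most $3(\dist(c,H)+\log|H|)$ such positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detub}]
We first implement Lemma~\ref{lem:block} with weak consistency calls. Replace each ERM call by a weak consistency call. When the answer is positive, find a concept by Lemma~\ref{lem:complete} with the current $H$. For the first concept, use the all-zero vector as the only expert, at a cost of $O(n\log(n+1))$ calls.

Let $c^1,\dots,c^J$ be the concepts found, in order. They are distinct, so $J\le(n+1)^d$. For $j\ge2$, put $r_j=\dist(c^j,\{c^1,\dots,c^{j-1}\})$. The concepts with $r_j\ge r$ have pairwise distance at least $r$. By Lemma~\ref{lem:pack},
\[
\sum_{j\ge2}r_j=\sum_{r=1}^n|\{j\ge2:r_j\ge r\}|\le\sum_{r=1}^ne(d+1)\Big(\frac{2en}{r}\Big)^d=O_d\big(n^d\log(n+1)\big).
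\]
Also $J\log J=O_d(n^d\log(n+1))$. Summing the bound of Lemma~\ref{lem:complete} gives $O_d(n^d\log^2(n+1))$ weak consistency calls in total.

Now let $k=\lfloor M/(d\log(T+1))\rfloor$, so that $1\le k\le T$ and $k=\Omega_d(M/\log T)$. Split $[T]$ into $k$ consecutive blocks of length at most $2T/k$. On each block, run the learner above for the restriction of $\C$ to that block, which has VC dimension at most $d$. There are at most $kd\log(T+1)\le M$ mistakes. The number of ERM calls is
\[
O_d\big(k(T/k)^d\big)=O_d\big(T(T\log T/M)^{d-1}\big).
\]
The bound for weak consistency calls is larger by a factor $O_d(\log^2T)$.
\end{proof}

\section{Randomized Learners: Upper and Lower Bounds}\label{app:rand}

\subsection{Upper Bounds with the ERM and Weak Consistency Oracles}

Fix $q\in(0,1]$. The learner draws $R\subseteq[T]$ by including each index independently with probability $q$. Define
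\begin{align*}
W_t&=\{c\in\C:c_s=y_s\text{ for all }s\in R\text{ with }s<t\},\\
K_t&=\{A\subseteq R:W_t\text{ shatters }A\},\\
L_t(A)&=\{a\in R\setminus A:A\cup\{a\}\in K_t\}.
\end{align*}
These sets shrink as $t$ grows, and they depend only on $\C$, $y$ and $R$. Each $K_t$ contains $\emptyset$ and is closed under taking subsets.

Checking whether the concepts consistent with a given sample shatter a given set takes at most $2^d$ weak consistency calls. Sets of size more than $d$ need no calls.

\paragraph{The algorithm.}
The learner keeps a stack, initially empty, and $A$ denotes its set of elements. Time is divided into epochs. An epoch that starts in round $t$ has three steps.
\begin{enumerate}
\item \textbf{Repair.} While $A\notin K_t$, pop the top element. Then, while $L_t(A)\ne\emptyset$, compute $L_t(A)$ and push a uniformly random element of it. Now $A$ is maximal in $K_t$.

\item \textbf{Forecast.} Set $S=\{(s,y_s):s\in R,\ s<t\}$. Go through the indices $s\in R$ with $s\ge t$ in increasing order. If there is a label $b$ such that the concepts consistent with $S\cup\{(s,b)\}$ shatter $A$, add $(s,b)$ to $S$. If there is no such label, set $s^*=s$ and stop. If this never happens, set $s^*=T+1$.

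\item \textbf{Predict.} Call ERM on $S$ to get a concept $h$, and predict according to $h$. End the epoch after the first round $s\in R$ in which $s=s^*$ or $h_s\ne y_s$.
\end{enumerate}
The sample in step~3 is realizable, because the concepts consistent with it shatter $A$.

\begin{lemma}[The End of an Epoch]\label{lem:epoch}
If step~3 ends an epoch after round $s$, then $A\notin K_{s+1}$.
\end{lemma}

\begin{proof}
Let the epoch start in round $t$. All forecasts on $R\cap[t,s)$ were correct. So when step~2 reached $s$, the set of concepts consistent with $S$ was exactly $W_s$.

If $s=s^*$, then neither label at $s$ keeps $A$ shattered, and the claim follows. Otherwise $h_s\neq y_s$, and $\{c\in W_s:c_s=h_s\}$ shatters $A$. In particular $s\notin A$. If $W_{s+1}=\{c\in W_s:c_s=y_s\}$ also shattered $A$, then $W_t$ would shatter $A\cup\{s\}$. This contradicts the maximality of $A$ in $K_t$.
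\end{proof}

Let $Z$ be one plus the total number of pushes. By Lemma~\ref{lem:epoch}, every epoch after the first begins with a pop. Hence there are at most $Z$ epochs.

\begin{lemma}[Number of Pushes]\label{lem:push}
For every $R$, we have $\E[Z\mid R]\le\Lambda$.
\end{lemma}

\begin{proof}
Fix $R$, so that all sets $L_t(\cdot)$ are fixed. Write $\eta_n=\sum_{i=1}^n1/i$, with $\eta_0=0$. Let $P$ be the stack just after some push, or the initial empty stack. Consider the pushes made directly on top of $P$ before any element of $P$ is popped. We claim that if the first of them chooses among $n$ candidates, then their expected number is at most $\eta_n$, conditionally on the history before that choice.

Suppose that the first push occurs in round $t$ and picks $a\in L_t(P)$. Rank the $n$ candidates by the time at which they leave $L_{\cdot}(P)$, latest first, with ties broken in a fixed way. The rank $i$ of $a$ is uniform on $[n]$. Another push directly on $P$ can occur in a round $t'$ only after $a$ has been popped. This implies $P\cup\{a\}\notin K_{t'}$, and so $|L_{t'}(P)|\le i-1$. The same reasoning applies from that push onward. By induction on $n$, the expected number of pushes is at most
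\[
1+\frac1n\sum_{i=1}^n\eta_{i-1}=\eta_n,
\]
which proves the claim.

Let $Z_j$ count the pushes that bring the stack to height $j$, and put $Z_0=1$. The claim gives $\E[Z_{j+1}\mid R]\le\eta_T\,\E[Z_j\mid R]$. The height never exceeds $d$, so
\[
\E[Z\mid R]\le\sum_{j=0}^d\eta_T^{\,j}\le(1+\eta_T)^d\le\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:randub}]
\textbf{Oracle calls.}
There are at most $2Z$ checks of whether $A\in K_t$. There are at most $2Z$ computations of $L_t(A)$, each with at most $|R|$ checks. There are at most $Z$ forecasts, each with at most $2|R|$ checks, and at most $Z$ calls in step~3. The total is at most $2^{d+2}Z(|R|+1)$ calls. By Lemma~\ref{lem:push}, its expectation is at most
\begin{equation}\label{eq:calls}
2^{d+2}\Lambda(qT+1).
\end{equation}

\textbf{Mistakes.}
If $q=1$, every mistake ends an epoch, so the expected number of mistakes is at most $\Lambda$. This proves part~1 for ERM.

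For general $q$, let $\ell=\lceil(d+2)\ln(T+1)/q\rceil$. Whenever $c\in\C$ disagrees with $y$ in at least $\ell$ positions of $[t,T]$, let $D(c,t)$ be the first $\ell$ such positions. By Lemma~\ref{lem:sauer}, the probability that $R$ misses some $D(c,t)$ is at most
\[
T(T+1)^de^{-q\ell}\le\frac1{T+1}.
\]
An epoch ends no later than its first mistake in $R$. So if $R$ meets every $D(c,t)$, each epoch has at most $\ell$ mistakes, whichever concept ERM returns. The expected number of mistakes is therefore at most $\ell\Lambda+1$. Since $(d+2)\ln(T+1)\ge2$, this is at most $M_0/q$. Taking $q=M_0/M$ in \eqref{eq:calls} proves part~2.

\textbf{Weak consistency.}
Only step~3 needs a returned concept. Replace it by the following rule. In each round $s$ of the epoch, ask whether $S\cup\{(s,0)\}$ is realizable. Set $h_s=0$ if it is and $h_s=1$ otherwise. Predict $h_s$ and add $(s,h_s)$ to $S$.

The sample stays realizable, so all predictions of the epoch agree with a single concept consistent with the forecast. The analysis above applies unchanged, and there are $T$ additional calls. This proves part~3 and the rest of part~1.
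\end{proof}

\begin{remark}[Partial Concepts]
For $q=1$, the learner can predict the forecast labels directly, and predict arbitrarily at $s^*$. This version uses neither ERM nor Lemma~\ref{lem:sauer}. So part~1 also holds for partial concept classes of VC dimension $d$ \cite{AHHM22}, with the same proof. Without advance knowledge of the instances, such classes can force $\Omega(T)$ mistakes even at Littlestone dimension $1$ \cite{AHR25}.
\end{remark}

\subsection{Lower Bounds with the ERM and Weak Consistency Oracles}

\begin{proof}[Proof of Theorem~\ref{thm:randlb}]
\textbf{ERM oracle (Part 1).}
Let $p=3M/T\le1/2$, and draw the labels independently from Bernoulli$(p)$. Let $\C$ consist of the vectors $c^s=(y_1,\dots,y_{s-1},0,\dots,0)$ for $s\in[T+1]$. This class contains $y$ and is a chain under inclusion, so its VC dimension is at most $1$.

For a query $S$ in round $t$, let $P=\{s\ge t:(s,1)\in S\}$. Suppose first that $P=\emptyset$. If some $c^s$ with $s>t$ is consistent with $S$, then so is $c^t$, which is lexicographically no larger. Hence the answer depends only on past labels. If $P\ne\emptyset$, say that the query \emph{probes} $\min P$, and that it \emph{hits} if the label there is $1$. A probe that does not hit is answered ``not realizable''.

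Until the first hit, the history is determined by the learner's coins, the past labels and the probed labels. Given these, all other labels are still independent Bernoulli$(p)$ bits. Each call is thus the first hit with conditional probability at most $p$, and a hit occurs with probability at most $pQ$.

Likewise, a prediction at an unprobed position before any hit is wrong with conditional probability at least $p$. The expected number of such predictions is at least $T(1-pQ)-Q$. If $Q\le T/(12M)$, then $pQ\le1/4$ and $Q\le T/12$. This gives
\[
M\ge p\Big(\frac{3T}4-\frac T{12}\Big)=2M,
\]
a contradiction.

\textbf{Weak consistency oracle (Part 2).}
Let $y$ be uniform on $\bits^T$ and let $\C=\{y\}$. Let $\rho$ denote all of the learner's coins, let $z\in\bits^T$ indicate its mistakes, and let $a$ be the binary string of oracle answers. From $(\rho,z,a)$ one can replay the run and recover $y$.

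For fixed $(\rho,z)$, the answers so far determine whether another call is made. So the possible strings $a$ form a prefix-free set, and their conditional entropy is at most their expected length. By subadditivity and concavity, the entropy of $z$ is at most $Th_2(M/T)$. Writing $\mathsf H$ for entropy,
\[
T=\mathsf H(y\mid\rho)\le\mathsf H(z)+\mathsf H(a\mid\rho,z)\le Th_2(M/T)+Q.\qedhere
\]
\end{proof}

\section{General Optimization Oracles and Small Families}\label{app:general}

Let $8\le m\le T/2$ and $p=m/T$. In both constructions below, the labels are independent Bernoulli$(p)$ bits. By Chebyshev's inequality,
\begin{equation}\label{eq:sparse}
\Pr[\,|y|>2m\,]\le\frac1m\le\frac18.
\end{equation}

\begin{lemma}[From Valid Runs to Mistakes]\label{lem:valid}
Suppose that an adversary answers the calls of a deterministic learner using only the history and coins independent of $y$. If the run is valid with probability at least $3/4$, then the learner's mistake bound is at least $m/8$.
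\end{lemma}

\begin{proof}
Draw the predictions from the probabilities $\pi_t$ using fresh coins, and let $X$ be the number of mistakes. Given the past, each prediction is wrong with probability at least $p$. So $X$ stochastically dominates a Binomial$(T,p)$ variable, and Chebyshev's inequality gives $\Pr[X\ge m/2]\ge1-4/m\ge1/2$.

With probability at least $1/4$, the run is valid and $X\ge m/2$. On the other hand, given labels and adversary coins that produce a valid run, the expectation of $X$ is at most the mistake bound $M$. Hence $M\ge\E[X\cdot\mathbb I[\text{valid}]]\ge m/8$.
\end{proof}

\subsection{An Adversary for Small Mistake Bounds}

The first adversary keeps a set $H$ of returned concepts, initially empty. For $h\in H$, let $\tau(h)$ be the round in which $h$ was added. In round $t$, a vector $c$ is \emph{admissible} if:
\begin{enumerate}
\item $c$ agrees with $y$ before $t$;
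\item $|c|\le2m$;
\item $|c\cap h\cap[\tau(h),T]|\le d-1$ for every $h$ currently in $H$.
\end{enumerate}
Given an order, the adversary returns the first vector that is in $H$ or admissible, and adds it to $H$ if it is new. If there is no such vector, it answers arbitrarily. The set of admissible vectors only shrinks with time.

\begin{lemma}[First Adversary]\label{lem:first}
Suppose that $Q(2m^2/T)^d\le1/8$. With probability at least $3/4$, the target $y$ is admissible throughout the run. On this event, $\C=H\cup\{y\}$ has VC dimension at most $d$, and all answers are correct for $\C$.
\end{lemma}

\begin{proof}
When $h$ is added, it has at most $2m$ ones, and the labels from round $\tau(h)$ on are independent of the history. So $y$ violates condition~3 for $h$ with conditional probability at most $(2mp)^d$. At most $Q$ concepts are added. Together with \eqref{eq:sparse}, this bounds the failure probability by $1/8+Q(2m^2/T)^d\le1/4$.

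Suppose that $y$ is always admissible. At the time of any call, each element of the final class $\C$ is either in $H$ or admissible. The answer is the first such vector and lies in $\C$, so it is correct.

Order $\C$ by time of addition. If $y\notin H$, put it last and set $\tau(y)=T+1$. Whenever $c$ precedes $c'$ in this order,
\begin{equation}\label{eq:overlap}
c\text{ and }c'\text{ agree before }\tau(c),\qquad\text{and}\qquad|c\cap c'\cap[\tau(c),T]|\le d-1.
\end{equation}
If $s_0<\dots<s_d$ were shattered, there would be two concepts that differ at $s_0$ and are both $1$ on $s_1,\dots,s_d$. The earlier one would have $\tau\le s_0$, and the pair would violate \eqref{eq:overlap}.
\end{proof}

\subsection{An Adversary for Large Mistake Bounds}

For $c\in\bits^T$ and $t\in[T]$, define
\[
\mu_t(c)=\prod_{s=t}^Tp^{c_s}(1-p)^{1-c_s},\qquad\text{and put}\qquad N=\frac{p^{-d}}{48T^2}.
\]
If $c$ agrees with $y$ before $t$, then $\mu_t(c)$ is the probability that $y=c$ given the past labels. Note that $\mu_t(c)$ is nondecreasing in $t$.

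The second adversary draws independent uniform variables $U_c\in[0,1]$, one for each $c\in\bits^T$. It keeps a set $H$, initially empty. Given an order in round $t$, it scans the vectors $c$ in that order as follows.
\begin{enumerate}
\item If $c\in H$, return $c$.
\item Otherwise, if $c$ disagrees with $y$ before $t$ or was rejected earlier, skip $c$.
\item Otherwise, inspect $U_c$. If $U_c\le N\mu_t(c)$, add $c$ to $H$ and return it. If not, \emph{reject} $c$ and continue.
\end{enumerate}
If the scan ends without an answer, then $y$ has been rejected, and the adversary answers arbitrarily. Each $U_c$ is inspected at most once during the run.

\begin{lemma}[Second Adversary]\label{lem:second}
Suppose that $Q\le N/16$. With probability at least $3/4$, the class $\C=H\cup\{y\}$ has VC dimension at most $d$ and all answers are correct for $\C$.
\end{lemma}

\begin{proof}
\textbf{Correctness of the answers.}
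A vector that precedes an answer in its query order is not in $H$ at that time. It either disagrees with a past label or has been rejected, so it never enters $H$ later. Hence all answers are correct unless $y$ is rejected.

Condition on the past labels and the inspected variables just before a call in round $t$. Let $c^1,c^2,\dots$ be the vectors that the scan would inspect if it rejected each of them. Put $a_i=\min\{1,N\mu_t(c^i)\}$. The variables $U_{c^i}$ are still independent and uniform, and they are independent of $y$. Since $\mu_t(c^i)(1-a_i)\le a_i/N$, the probability that this call rejects $y$ is
\[
\sum_i\mu_t(c^i)\prod_{j\le i}(1-a_j)\ \le\ \frac1N\sum_ia_i\prod_{j<i}(1-a_j)\ \le\ \frac1N.
\]
So $y$ is rejected at some point with probability at most $Q/N\le1/16$.

\textbf{The VC dimension.}
Now condition only on $y$, and assume $|y|\le2m$. For $c\ne y$, let $\delta(c)$ be the first position where $c$ and $y$ differ. Call $c$ \emph{marked} if $U_c\le N\mu_{\delta(c)}(c)$. Different vectors are marked independently. Every $c\in H\setminus\{y\}$ is marked, because it was added in a round $t\le\delta(c)$.

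Fix positions $s_1<\dots<s_d$, and a pattern $\sigma$ on them with exactly $d-1$ ones. Let $E_\sigma$ be the event that some marked $c$ with $\delta(c)<s_1$ has pattern $\sigma$. For $t<s_1$, sum $\mu_t(c)$ over the vectors with $\delta(c)=t$ and pattern $\sigma$. Position $t$ contributes a factor $p$ if $y_t=0$ and $1-p$ if $y_t=1$, so this sum is at most $(y_t+p)p^{d-1}$. Therefore
\[
\Pr[E_\sigma\mid y]\le N\sum_{t=1}^T(y_t+p)\,p^{d-1}\le3mNp^{d-1}=\frac1{16T}.
\]
The $d$ events $E_\sigma$ concern disjoint sets of vectors, so they are independent given $y$. By a union bound, the probability that all $d$ of them hold for some choice of $s_1<\dots<s_d$ is at most $T^d(16T)^{-d}\le1/16$.

Suppose that $\C$ shatters $s_0<s_1<\dots<s_d$. For each $\sigma$, some $c\in\C$ has pattern $\sigma$ on $s_1,\dots,s_d$ and has $c_{s_0}\ne y_{s_0}$. This $c$ is marked and has $\delta(c)<s_1$, so every $E_\sigma$ holds.

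With \eqref{eq:sparse}, the total failure probability is at most $1/16+1/8+1/16=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $m=9M$, so that $8\le m\le T/2$ and $m/8>M$. By Lemma~\ref{lem:valid}, the hypotheses of Lemmas~\ref{lem:first} and~\ref{lem:second} must both fail. Thus
\[
Q>\frac18\Big(\frac T{2m^2}\Big)^d\qquad\text{and}\qquad Q>\frac N{16}=\frac{(T/m)^d}{768\,T^2}.\qedhere
\]
\end{proof}

\subsection{Littlestone Classes}

\begin{proof}[Proof of Theorem~\ref{thm:lit}]
Use the first adversary with $d=k$ and the given $m$. For large $T$, we have $m\le T/2$ and $Q(2m^2/T)^k\le1/8$. By Lemmas~\ref{lem:valid} and~\ref{lem:first}, it suffices to show that $\C$ has Littlestone dimension at most $\lit$ whenever $y$ is admissible throughout.

For $0\le i\le|y|$, let $Y_i$ be the set of the first $i$ ones of $y$. Let $\C_i$ consist of those $c\in\C$ for which $y$ has exactly $i$ ones before $\tau(c)$. There are at most $2m+1$ of these subclasses, and they cover $\C$. Each $c\in\C_i$ contains $Y_i$ and has its other ones in $[\tau(c),T]$. By \eqref{eq:overlap}, two distinct members of $\C_i$ share at most $k-1$ ones outside $Y_i$.

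A learner that knows $\C_i$ can therefore learn it with at most $k$ mistakes, in any order of instances. It predicts $1$ exactly on $Y_i$ and on points already seen with label $1$. Each mistake reveals a new one outside $Y_i$. After $k$ mistakes the concept is identified, and the learner follows it.

We finish with the counting argument of \cite{BPS09}. In a tree of depth $\lit+1$, a path is determined by the levels at which this learner errs along it. So $\C_i$ realizes at most $\binom{\lit+1}{\le k}$ paths. The number of paths realized by $\C$ is at most
\[
(2m+1)\binom{\lit+1}{\le k}<4m\binom{\lit+1}{\le k}=2^{\lit+1}.
\]
Hence no tree of depth $\lit+1$ has all of its paths realized.
\end{proof}

\subsection{Small Families}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Take the weak consistency learner from part~1 of Theorem~\ref{thm:randub}, and let $Q_0=O(2^d\Lambda T)$ bound its expected number of calls. Call a choice of its coins \emph{good} for $(\C,y)$ if it leads to at most $4\Lambda$ mistakes and at most $4Q_0$ calls. By Markov's inequality, a random choice is good with probability at least $1/2$.

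There are at most $|\F|(T+1)^d$ pairs $(\C,y)$. By a union bound, some list of $n=\lfloor\log(|\F|(T+1)^d)\rfloor+1$ choices contains a good one for every pair. Run these $n$ copies in parallel. A copy that would exceed $4Q_0$ calls stops calling and predicts $0$ from then on. Combine the predictions by Lemma~\ref{lem:wm}.

This learner makes at most $4Q_0n$ calls and at most $3(4\Lambda+\log n)$ mistakes. By Lemma~\ref{lem:sauer}, each class can be listed with $T(T+1)^d$ bits. So $\log|\F|\le T(T+1)^d$, and $\log n=O_d(\log T)$.
\end{proof}

\end{document}
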